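\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\def\eproof{\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}
\def\E{{\mathrm{E}}}
\def\tE{\widetilde{\mathrm{E}}}
\def\xf{x^{friend}}
\def\xs{x^{soc}}
\begin{document}

\title{How Far Can the Biases from the Friendship Paradox Be Reversed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson (2019) shows that with strategic complementarities, and restrictions on how degrees are correlated, friends are more active than the population and this inflates behavior. I determine how far both conclusions can fail on arbitrary undirected networks. I study maximal equilibria of games with a common, bounded, nondecreasing response to the sum of friends' actions. The person at the end of a random friendship is always, on average, at least half as active as a random person. If the response has elasticity at most $p\geq1$, the guarantee is $(p+1)/(2p)$. These constants are the best possible, even for connected networks with a unique equilibrium. Friends are at least as active as the population, for all networks and strengths of interaction, if and only if the response has no increasing returns. Average behavior is at least $1-2/\lambda$ times its level in a society that responds to the true average with interactions $\lambda$ times weaker. This is sharp for every $\lambda\geq2$, no positive guarantee exists for $\lambda\leq2$, and I find the exact replacement for the number 2 at every elasticity.

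\textsc{JEL Classification Codes:} C72, D85, Z13

\textsc{Keywords:} Friendship Paradox, Social Norms, Games on Networks, Complementarities, Increasing Returns, Worst-Case Bounds
\end{abstract}

\section{Introduction}

People learn what is normal by watching their friends, and a sample of friends gives extra weight to the well connected (Feld 1991). Jackson (2019) explains why this matters when actions are complements. Well-connected people have more reason to be active, so friends look more active than the population is, and everyone responds by doing more. In his notation,
\begin{equation}\label{chain}
\tE[\xf]\ >\ \E[\xf]\ >\ \E[\xs].
\end{equation}
The three terms are the mean action of a friend, the mean action in the population, and the mean action that would prevail if people responded to the population instead of to their friends. Charness, Feri, Jackson, Mel\'endez-Jim\'enez and Sutter (2026) find this kind of amplification in the laboratory.

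The argument rests on actions being ordered by degree. Jackson obtains that ordering by assuming that all agents face the same distribution of friends or, in his general analysis, that higher degrees go with stochastically higher distributions.\footnote{See Propositions 1 and 5 in the November 2017 draft, arXiv:1605.04470, whose numbering I use.} On a given network there need be no such ordering. Three committed friends can count for more than four who are about to quit. This is especially relevant for behaviors that need a critical mass, such as joining a protest or adopting a technology.

I ask how much of (\ref{chain}) can be guaranteed with no restriction on the shape of the network or on the curvature of the response. Both inequalities can be reversed. However, in maximal equilibria of games in which people respond in a common way to their friends' total activity, there are limits to the reversals, and the limits can be found exactly. A single constant governs both. It equals $2p/(p+1)$ when the elasticity of the response is at most $p\geq1$, and it equals 2 when the elasticity is unrestricted.

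\subsection{An Example of a Reversal}\label{example}

Each of 32 students adopts a behavior if at least three of her friends do. Four of the students are all friends with each other. The other 28 live along a corridor, and each is friends with those at most two doors away. So 24 of the corridor's residents have four friends, and they are the most popular students.

Start with everyone adopting. The student at an end of the corridor has only two friends, and quits. Her neighbor is then left with two adopting friends, and quits too. The whole corridor unravels, and only the group of four remains. They are an eighth of the students, but hold only 6 of the 59 friendships.

Suppose instead that each student believes her friends to adopt at the population rate. In the maximal equilibrium the 24 popular students adopt, since $4\times24/32=3$. Thus
\[
\tE[\xf]=\tfrac{6}{59}\ <\ \E[\xf]=\tfrac18\ <\ \E[\xs]=\tfrac34 .
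\]

The example also suggests a limit. With a threshold of $k$, every adopter has at least $k$ friends. Every student who quits has fewer than $k$ adopting friends when she does so. Charging each link to the first of its ends to quit shows that the quitters have fewer than $2k$ friends on average. So the inactive are at most twice as popular as the active.

This count uses the fact that there are only two actions. With many levels of activity, one extremely active hub can sustain a crowd of people who have one friend each, and unraveling can stop at different levels in different places. It is then not evident that any bound should hold.

\subsection{The Contribution and Its Relation to Earlier Work}

Propositions \ref{perception} and \ref{sharp1} give the exact worst case of the first comparison in (\ref{chain}), and Proposition \ref{iff} identifies the responses for which it is never reversed. Propositions \ref{behavior} and \ref{sharp2} give the exact worst case of the second comparison.

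The closest results for arbitrary networks concern linear centrality measures. Eom and Jo (2014) note that friends have more of an attribute exactly when it is positively correlated with degree. Higham (2019) proves that friends have at least the average eigenvector centrality. Higham, Hrobat and Tudisco (2025) prove the same for a class of matrix functions that includes Katz--Bonacich centrality, and Hazra and Verbitskiy (2026) prove related results for person-by-person averages. By Ballester, Calv\'o-Armengol and Zenou (2006), the Katz--Bonacich case gives the weak form of the first inequality in (\ref{chain}) for linear games with identical agents. That inequality is contained in the case $p=1$ of Proposition \ref{perception}. I know of no earlier network-free bound on either comparison for general responses with increasing returns.\footnote{Frick, Iijima and Ishii (2022) study a different source of misperception, the neglect of assortative matching.}

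Several of my tools are borrowed. The count in Section \ref{example} is the familiar one for cores and degenerate graphs (Lick and White 1970; Seidman 1983), and a related count underlies Morris's (2000) bound of one half on contagion thresholds. Potential functions come from Monderer and Shapley (1996), and are applied to network games by Bramoull\'e, Kranton and D'Amours (2014). The collapse of activity along a corridor is known in coding theory as threshold, or Maxwell, saturation (Kudekar, Richardson and Urbanke 2011; Yedla, Jian, Nguyen and Pfister 2014), and Lemma \ref{band} is a version of that result. The idea of comparing an equilibrium with a handicapped benchmark follows Roughgarden and Tardos (2002). The main new steps are Lemma \ref{links} and the two arguments that combine it across all levels of activity without any loss in the constant.

\section{A Model}

\subsection{Positions and Networks}

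There is a finite set $N$ of positions. A share $\pi_i>0$ of the population is in position $i$, and each such agent has an expected number $g_{ij}\geq0$ of friends in position $j$. Friendship is mutual, so
\[
m_{ij}\equiv\pi_ig_{ij}=\pi_jg_{ji}.
\]
Degrees $d_i=\sum_jg_{ij}$ are positive. Write $\pi(B)=\sum_{i\in B}\pi_i$ and $m(B,H)=\sum_{i\in B,j\in H}m_{ij}$.

A {\sl simple network} has one agent in each position, equal shares, and $g_{ij}\in\{0,1\}$ with $g_{ii}=0$. Jackson's setting with common beliefs is another special case: positions are degrees, and $g_{dd'}=d\,\widetilde P(d')$, where $\widetilde P$ is the degree distribution of a friend. My lower bounds hold for all networks, and simple networks suffice to show that they are sharp.

The averages of a vector $y$ over people and over ends of friendships are
\[
\E[y]=\sum_i\pi_iy_i,\qquad \tE[y]=\frac{\sum_i\pi_id_iy_i}{\E[d]}.
\]

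\subsection{Two Games}

A {\sl response} is a function $f:[0,\infty)\to[0,\infty)$ that is bounded, nondecreasing, right-continuous and not identically zero. Let $a>0$ be the strength of interaction. An equilibrium of the {\sl friend game} is a solution of
\begin{equation}\label{friend}
x_i=f\Big(a\sum_jg_{ij}x_j\Big)\quad\text{for all }i,
\end{equation}
and an equilibrium of the {\sl society-wide game} is a solution of
\begin{equation}\label{soc}
x_i=f\big(a\,d_i\,\E[x]\big)\quad\text{for all }i.
\end{equation}

To see where these come from, let an agent choose $y$ from a compact set of nonnegative numbers. She receives a continuous payoff $v(y,\theta)$, plus $ay$ times the sum of her friends' actions. She knows her position and her private taste $\theta$, and tastes are i.i.d.\ and independent of the network. Then $f(s)$ is the mean over $\theta$ of the largest maximizer of $v(y,\theta)+sy$, and $x_i$ is the mean action in position $i$.\footnote{Jackson's linear-quadratic games have $v=\theta y-cy^2/2$, with a cap on actions high enough not to bind. His global externality does not affect behavior. Every response arises in this way: let $X=\sup f$, take the actions $\{0,X\}$ and $v=-\theta y$, and let $\Pr[\theta\leq s]=f(s)/X$ for $s\geq0$.}

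By Tarski's theorem each game has a maximal equilibrium. As in Jackson's general analysis, these are the equilibria that I compare. I denote them by $\xf$ and $\xs$, and write $\xs_{a/\lambda}$ when $a$ is replaced by $a/\lambda$ in (\ref{soc}). A {\sl subsolution} is a nonnegative vector satisfying (\ref{friend}), or (\ref{soc}), with $\leq$ in place of equality. Tarski's theorem also says that every subsolution lies below the corresponding maximal equilibrium.

\subsection{Elasticity and the Links of the Less Active}

A response has {\sl elasticity at most} $p\in(0,\infty)$ if
\[
f(rs)\leq r^pf(s)\quad\text{for all }r\geq1,\ s>0.
\]
The case $p=\infty$ imposes no restriction. Elasticity at most 1 means that $f(s)/s$ is nonincreasing, so that there are no increasing returns. All concave responses have this property. Define
\[
K(p)=\begin{cases}p(1-p)^{(1-p)/p}&\text{if }0<p<1,\\[2pt] 2p/(p+1)&\text{if }1\leq p<\infty,\\[2pt] 2&\text{if }p=\infty.\end{cases}
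\]

The following lemma takes the place of the count in Section \ref{example}. All proofs are in the appendix.

\begin{lemma}\label{links} [The Links of the Less Active]

Let $f$ have elasticity at most $p\in[1,\infty]$, and let $t=f(s)>0$ for some $s\geq0$. Put $u_i=\xf_i/t$ and $H=\{i:u_i\geq1\}$. For every $B\subseteq N\setminus H$,
\begin{align}
m(B,B)+\sum_{i\in B,j\in H}m_{ij}(2-u_i)u_j&\ \leq\ \frac{s}{at}\,K(p)\,\pi(B),\label{La}\\
m(B,B)+2m(B,H)&\ \leq\ \frac{s}{at}\sum_{i\in B}\pi_i\big(K(p)+u_i\big).\label{Lb}
\end{align}
\end{lemma}

The idea is that a group with too many links, among its members or to more active people, could sustain more activity than it has. That is impossible in a maximal equilibrium.

\section{Perceptions}

\subsection{A Bound for Every Network}

\begin{proposition}\label{perception} [Friends Are at Least Half as Active]

Let $f$ have elasticity at most $p\in[1,\infty]$. For every network and every $a>0$,
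\[
\tE[\xf]\ \geq\ \frac{\E[\xf]}{K(p)}\ \geq\ \frac{\E[\xf]}{2}.
\]
The same inequalities hold with $\xf$ replaced by $\xf\,\mathbf 1\{\xf\geq\tau\}$, for every $\tau>0$.
\end{proposition}

The bound does not depend on the size of the network, its degrees, or the number of levels of activity. The last statement says that it also applies to the activity coming from the most active positions, wherever the cutoff is placed.

\subsection{The Bound Cannot Be Improved}

For $p=1$ any regular network gives equality. For larger $p$ one might suspect that reversals need multiple equilibria, as in Section \ref{example}. They do not.

\begin{proposition}\label{sharp1} [Sharpness for Perceptions]

For every $p\in(1,\infty]$ and $\varepsilon>0$, there are a continuous response with elasticity at most $p$, a connected simple network, and $a>0$ such that (\ref{friend}) has a unique solution and
\[
\tE[\xf]<\Big(\frac1{K(p)}+\varepsilon\Big)\E[\xf].
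\]
\end{proposition}

To see the source of the constant, take $f(s)=\min\{1,s^p\}$, which comes from a marginal cost of $y^{1/p}$ on $[0,1]$. A clique of degree $d$ sustains full activity if $ad$ covers the {\sl marginal} cost, which is 1. A long and wide corridor can unravel from its ends. To resist, it needs the value of its links per person, $ad/2$, to cover the {\sl total} cost, which is $p/(p+1)$. An inactive corridor can thus have almost $2p/(p+1)$ times the degree of an active clique. The proof replaces the clique with a star, which makes the equilibrium unique.

\subsection{When Are Perceptions Never Too Low?}

Proposition \ref{sharp1} uses a particular response. In fact, any amount of increasing returns, over any range, is enough for some reversal.

\begin{proposition}\label{iff} [Increasing Returns and Underestimation]

Fix a response $f$. Then $\tE[\xf]\geq\E[\xf]$ for every simple network and every $a>0$ if and only if $f(s)/s$ is nonincreasing on $(0,\infty)$.
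\end{proposition}

\section{Behavior}

I turn to the second inequality in (\ref{chain}). Imagine that everyone acted on the belief that each friend takes some action $\mu$. The next lemma limits how far the resulting activity can exceed that in the friend game.

\begin{lemma}\label{norm} [Responses to a Common Norm]

Let $f$ have elasticity at most $p\in(0,\infty]$. For every network and all $a,\mu>0$,
\[
\sum_i\pi_if(ad_i\mu)\ \leq\ \E[\xf]+K(p)\,\mu .
\]
\end{lemma}

Choosing the belief to be the one held in the society-wide game gives the following.

\begin{proposition}\label{behavior} [A Bound on Behavior for Every Network]

Let $f$ have elasticity at most $p\in(0,\infty]$. For every network, $a>0$ and $\lambda\geq1$,
\[
\E[\xf]\ \geq\ \Big(1-\frac{K(p)}{\lambda}\Big)\,\E[\xs_{a/\lambda}].
\]
\end{proposition}

\begin{proposition}\label{sharp2} [Sharpness for Behavior]

Fix $p\in(0,\infty]$ and $\lambda\geq1$. Consider all simple networks, all $a>0$ and all responses with elasticity at most $p$ for which $\E[\xs_{a/\lambda}]>0$. Over these,
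\[
\inf\frac{\E[\xf]}{\E[\xs_{a/\lambda}]}=\max\Big\{0,\ 1-\frac{K(p)}\lambda\Big\}.
\]
If $\lambda<K(p)$, it is possible that $\xf=0$ while an arbitrarily large share of the agents take the highest action in $\xs_{a/\lambda}$.
\end{proposition}

Jackson's comparison is the case $\lambda=1$. If the elasticity is at most $1/2$, then responding to friends preserves at least three quarters of society-wide activity, and no larger fraction can be promised.\footnote{For $p<1$, the number $1/(1-K(p))$ coincides with Roughgarden's (2003) expression for the price of anarchy in routing with polynomial costs of degree $p/(1-p)$. Both come from the same maximization in one variable.} The fraction falls to zero as $p$ rises to 1.

For $p\geq1$, a guarantee requires weaker interactions in the benchmark, and the critical handicap is exactly $2p/(p+1)$. This is the same number that bounds the underestimation of the norm. For instance, for every response and every network, the friend game generates at least half the activity of a society-wide game whose interactions are a quarter as strong.

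\section{The Role of the Assumptions}

The worst cases do not depend on agents knowing the network. The constants remain sharp when agents know only their own degrees, provided that correlations between friends' degrees are unrestricted. To see this, take any simple network on $\{1,\ldots,n\}$, regard its agents as positions, and set $g_{ii}=i/R$ for an integer $R>n$. Then multiply $g$ by $R$ and divide $a$ by $R$. Degrees are now distinct integers, so knowing one's position is the same as knowing one's degree. As $R$ grows, the maximal equilibria decrease and stay above the original ones. By right-continuity their limits solve the original equations, and so equal the original maximal equilibria.

In contrast, three features of Proposition \ref{perception} cannot be dropped. Without any one of them there is no positive bound for unrestricted responses.

{\sl The equilibrium is maximal.} Let agents adopt when at least one friend does. An adopting pair together with a non-adopting clique of size $n$ is an equilibrium, and $\tE[x]/\E[x]\to0$ as $n$ grows.

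{\sl Agents respond to the sum of friends' actions.} Let the actions be $0,1,2$, with costs $0,\frac12,k$ for an integer $k\geq2$. Let the benefit be one's action times the number of friends who play 2. This is an instance of the third example in Jackson's Section 4. Attach $R$ leaves to one member of a clique of size $k+1$, and put $R$ further agents in separate cliques of size $k$. In the maximal equilibrium the first clique plays 2, the leaves play 1, and the rest play 0. As $R$ grows, $\tE[x]/\E[x]\to6/(k+1)$, which can be arbitrarily small.

{\sl Friendships are sampled uniformly.} One could instead compute each person's average over her friends, and then average over people. Let agents adopt when at least two friends do. Give each corner of a triangle $R$ additional friends, and give each of those $R^2$ leaves. Only the three corners adopt, while the personal averages sum to $6/(R+2)+3R/(R^2+1)$, which tends to 0.

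\section{Concluding Remarks}

\subsection{Summary}

The two biases in (\ref{chain}) differ in their robustness. In the games studied here, friends are at least as active as the population on all networks, at all strengths of interaction, exactly when there are no increasing returns. They are never less than half as active. Amplification is more fragile: it can fail at any positive bound on the elasticity, and with increasing returns activity can vanish altogether. A positive fraction of the benchmark is guaranteed once interactions among friends are more than twice as strong as those in the benchmark.

\subsection{Empirical and Policy Implications}

Under the assumptions of the model, a survey of the people at the ends of random friendships bounds the population mean from above, even if nothing is known about the network or the response. The population mean is at most twice the mean among friends.

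The results also bear on campaigns that publicize the true norm. Suppose that such a campaign moves a society from $\xf$ to $\xs$. It may then raise average activity, even though friends were initially at least as active as the population.\footnote{Schultz, Nolan, Cialdini, Goldstein and Griskevicius (2007) document that people below the norm can increase their consumption when told of it.} With elasticity at most $p<1$, the increase is by a factor of at most $1/(1-K(p))$. If one knows only that the elasticity is at most 1, there is no bound. An estimate of this elasticity therefore limits how badly a campaign can backfire, without any data on the network.

\section*{References}
{\small\parindent0pt\parskip4pt

Ballester, C., A. Calv\'o-Armengol, and Y. Zenou (2006): ``Who's Who in Networks. Wanted: The Key Player,'' {\it Econometrica}, 74.

Bramoull\'e, Y., R. Kranton, and M. D'Amours (2014): ``Strategic Interaction and Networks,'' {\it American Economic Review}, 104.

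Charness, G., F. Feri, M. O. Jackson, M. A. Mel\'endez-Jim\'enez, and M. Sutter (2026): ``The Friendship Paradox: Causal Evidence of Its Behavioral Consequences,'' arXiv:2608.07819.

Eom, Y.-H. and H.-H. Jo (2014): ``Generalized Friendship Paradox in Complex Networks: The Case of Scientific Collaboration,'' {\it Scientific Reports}, 4.

Feld, S. L. (1991): ``Why Your Friends Have More Friends than You Do,'' {\it American Journal of Sociology}, 96.

Frick, M., R. Iijima, and Y. Ishii (2022): ``Dispersed Behavior and Perceptions in Assortative Societies,'' {\it American Economic Review}, 112.

Hazra, R. S. and E. Verbitskiy (2026): ``The Generalized Friendship Paradox for Spectral Centralities,'' {\it Journal of Complex Networks}, 14; arXiv:2507.13059.

Higham, D. J. (2019): ``Centrality-Friendship Paradoxes: When Our Friends Are More Important than Us,'' {\it Journal of Complex Networks}, 7.

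Higham, D. J., F. Hrobat, and F. Tudisco (2025): ``Generalized Friendship Paradoxes in Network Science,'' arXiv:2511.11742.

Jackson, M. O. (2019): ``The Friendship Paradox and Systematic Biases in Perceptions and Social Norms,'' {\it Journal of Political Economy}, 127.

Kudekar, S., T. Richardson, and R. Urbanke (2011): ``Threshold Saturation via Spatial Coupling: Why Convolutional LDPC Ensembles Perform So Well over the BEC,'' {\it IEEE Transactions on Information Theory}, 57.

Lick, D. R. and A. T. White (1970): ``$k$-Degenerate Graphs,'' {\it Canadian Journal of Mathematics}, 22.

Monderer, D. and L. S. Shapley (1996): ``Potential Games,'' {\it Games and Economic Behavior}, 14.

Morris, S. (2000): ``Contagion,'' {\it Review of Economic Studies}, 67.

Roughgarden, T. (2003): ``The Price of Anarchy Is Independent of the Network Topology,'' {\it Journal of Computer and System Sciences}, 67.

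Roughgarden, T. and \'E. Tardos (2002): ``How Bad Is Selfish Routing?'' {\it Journal of the ACM}, 49.

Schultz, P. W., J. M. Nolan, R. B. Cialdini, N. J. Goldstein, and V. Griskevicius (2007): ``The Constructive, Destructive, and Reconstructive Power of Social Norms,'' {\it Psychological Science}, 18.

Seidman, S. B. (1983): ``Network Structure and Minimum Degree,'' {\it Social Networks}, 5.

Yedla, A., Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister (2014): ``A Simple Proof of Maxwell Saturation for Coupled Scalar Recursions,'' {\it IEEE Transactions on Information Theory}, 60; arXiv:1309.7910.

}

\section*{Appendix}

\subsection*{The Lower Bounds}

In this part I absorb $a$ into $g$, so that $a=1$. This leaves $\E$ and $\tE$ unchanged. Write $x=\xf$, $s_i=\sum_jg_{ij}x_j$ and $K=K(p)$, so that $x_i=f(s_i)$.

\medskip
\noindent{\bf Proof of Lemma \ref{links}:}
Let $q=1+1/p$, with $1/\infty=0$, so that $K=2/q\geq1$. For $y\in[0,t]$ define
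\[
c(y)=\min\{\sigma\geq0:f(\sigma)\geq y\},\qquad C(y)=\int_0^yc(v)\,dv.
\]
The minimum exists by right-continuity. For $u\in(0,1]$ the elasticity bound gives $f(su^{1/p})\geq ut$, and so $c(ut)\leq su^{1/p}$. Hence
\begin{equation}\label{cost}
C(t)-C(x_i)\leq st\,(1-u_i^q)/q\quad\text{for }i\in B.
\end{equation}

Consider the potential
\[
\Phi(y)=\frac12\sum_{i,j}m_{ij}y_iy_j-\sum_{i\in B}\pi_iC(y_i)
\]
on the box where $y_i\in[x_i,t]$ for $i\in B$ and $y_i=x_i$ otherwise. Let $y$ be a maximizer and put $\sigma_i=\sum_jg_{ij}y_j$. Since $y\geq x$, we have $f(\sigma_i)\geq x_i$. Suppose that $y_i>f(\sigma_i)$ for some $i$. Then $i\in B$, and lowering $y_i$ to $f(\sigma_i)$ stays in the box. It changes $\Phi$ by
\[
\pi_i\int_{f(\sigma_i)}^{y_i}\big(c(v)-\sigma_i\big)dv+\frac{m_{ii}}2\big(y_i-f(\sigma_i)\big)^2,
\]
which is positive because $c(v)>\sigma_i$ whenever $v>f(\sigma_i)$. This is a contradiction. So $y$ is a subsolution, which gives $y\leq x$ and hence $y=x$.

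In particular, raising all of $B$ to $t$ does not increase $\Phi$. Drop the nonnegative gains on links from $B$ to positions outside $B\cup H$, use (\ref{cost}), and multiply by $2/t^2$:
\begin{equation}\label{group}
\sum_{i,j\in B}m_{ij}(1-u_iu_j)+2\sum_{i\in B,j\in H}m_{ij}(1-u_i)u_j\leq K\frac st\sum_{i\in B}\pi_i(1-u_i^q).
\end{equation}

Next, for $i\in B$ we have $f(s_i)<f(s)$, so $s_i<s$. If $p$ is finite and $s_i>0$, then also $t\leq(s/s_i)^px_i$. In every case $u_is_i\leq su_i^q$. Multiplying by $\pi_i/t$ and summing,
\begin{equation}\label{indiv}
\sum_{i,j\in B}m_{ij}u_iu_j+\sum_{i\in B,j\in H}m_{ij}u_iu_j\leq\frac st\sum_{i\in B}\pi_iu_i^q.
\end{equation}
Adding (\ref{group}) and (\ref{indiv}) gives (\ref{La}), since $K\geq1$. Adding (\ref{indiv}) to (\ref{La}) gives (\ref{Lb}), since $u_j\geq1$ on $H$ and $u_i^q\leq u_i$ on $B$.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{perception}:}
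Let $\kappa=\E[d]/K$, and let $w_i=s_i/x_i$ whenever $x_i>0$. I first show that
\begin{equation}\label{tail}
\sum_{i:x_i\geq\tau}\pi_i(w_i-\kappa)\geq0\quad\text{for every }\tau>0.
\end{equation}
This is clear if no term is negative. Otherwise, among the positions with a negative term, choose one with the lowest action. Call its action $t$ and its value of $s_i$ simply $s$. Then $t=f(s)\geq\tau$ and $Ks/t<\E[d]$. Use the notation of Lemma \ref{links}, with $B=N\setminus H$.

Since $m$ is symmetric and $u_i/u_j+u_j/u_i\geq2$ for $i,j\in H$,
\[
\sum_{j\in H}\pi_jw_j\ \geq\ m(H,H)+\sum_{i\in B,j\in H}m_{ij}\frac{u_i}{u_j}.
\]
For $u_i<1\leq u_j$,
\[
(2-u_i)u_j+\frac{u_i}{u_j}-2=(u_j-1)\Big(2-u_i-\frac{u_i}{u_j}\Big)\geq0.
\]
Combining these two facts with (\ref{La}),
\[
\E[d]=m(B,B)+2m(B,H)+m(H,H)\ \leq\ \E[d]\,\pi(B)+\sum_{j\in H}\pi_jw_j.
\]
Thus $\sum_{j\in H}\pi_jw_j\geq\E[d]\pi(H)\geq\kappa\pi(H)$. The remaining terms of (\ref{tail}) have $\tau\leq x_i<t$, and are nonnegative by the choice of $t$. This proves (\ref{tail}).

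Now fix $\tau>0$ and let $U=\{i:x_i\geq\tau\}$. For $i\in U$ we have $x_i=\tau+\int_\tau^\infty\mathbf 1\{x_i\geq v\}dv$. So (\ref{tail}), applied at $\tau$ and at every $v>\tau$, gives
\[
\sum_{i\in U}\pi_i(s_i-\kappa x_i)=\sum_{i\in U}\pi_ix_i(w_i-\kappa)\geq0.
\]
By the symmetry of $m$,
\[
\sum_{i\in U}\pi_i(d_ix_i-s_i)=\sum_{i\in U,j\notin U}m_{ij}(x_i-x_j)\geq0.
\]
Adding these and dividing by $\E[d]$ proves the claim for the cutoff $\tau$. A sufficiently small $\tau$ gives the claim for the means.\eproof

\medskip
\noindent{\bf Proof of Lemma \ref{norm}:}
{\sl The case $p\geq1$.} Consider the least concave nondecreasing function on $[0,\infty)$ that lies weakly above the origin and the points $(\mu d_i,f(\mu d_i))$. It is piecewise linear, with corners $(S_l,T_l)$, $l=0,\ldots,r$, where
\[
0=S_0<\cdots<S_r,\qquad 0=T_0<\cdots<T_r,\qquad T_l=f(S_l)\text{ for }l\geq1,
\]
and it is constant beyond $S_r$. If $T_r\leq\mu$, the lemma follows from $K\geq1$. Otherwise, let $h\geq1$ be the first index with $T_h>\mu$.

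For $1\leq l\leq r$, let line $l$ pass through corners $l-1$ and $l$. Let line $r+1$ be horizontal at height $T_r$. Write line $l$ as $s\mapsto\alpha_l+\beta_ls$. The slopes are decreasing in $l$, and
\[
0\leq\alpha_l\leq T_{l-1},\qquad f(\mu d_i)\leq\alpha_l+\beta_l\mu d_i\quad\text{for all }i,l.
\]

Partition $N$ into blocks according to actions. Each block is assigned a line and, except for the top block, a corner on that line:
\begin{itemize}
\item the bottom block $\{x_i<T_h\}$ has line $h$ and corner $h$;
\item for $h<l\leq r$, the block $\{T_{l-1}\leq x_i<T_l\}$ has line $l$ and corner $l$;
\item the top block $\{x_i\geq T_r\}$ has line $r+1$.
\end{itemize}
If $h\geq2$, I also use a second partition. It differs only in that $\{x_i<T_{h-1}\}$ is split off from the bottom block and given line $h$ and corner $h-1$. The following calculation applies to both partitions.

Write $\alpha_B,\beta_B$ and $(S_B,T_B)$ for the line and corner of block $B$, and $H_B$ for the union of the higher blocks. For each block but the top one, $H_B=\{x_i\geq T_B\}$. Slopes are weakly smaller in higher blocks, and the top slope is zero. So, charging both ends of each link to the lower of its blocks and then using (\ref{Lb}),
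\begin{align*}
\sum_B\beta_B\sum_{i\in B}\pi_id_i&\leq\sum_{B\text{ not top}}\beta_B\big[m(B,B)+2m(B,H_B)\big]\\
&\leq\sum_{B\text{ not top}}\Big(1-\frac{\alpha_B}{T_B}\Big)\sum_{i\in B}\pi_i\Big(K+\frac{x_i}{T_B}\Big)\\
&\leq K+\sum_{B\text{ not top}}\ \sum_{i\in B}\pi_i\frac{x_i-\alpha_B}{T_B}.
\end{align*}
The second line uses $\beta_BS_B=T_B-\alpha_B$, and the third uses $K\geq1$ and $\alpha_B\geq0$. Let $\Gamma=\sum_i\pi_if(\mu d_i)-\E[x]-K\mu$. Since $\alpha_B\leq x_i$ in the top block, it follows that
\[
\Gamma\leq\sum_{B\text{ not top}}\Big(1-\frac\mu{T_B}\Big)\sum_{i\in B}\pi_i(\alpha_B-x_i).
\]
A position in this sum with $x_i\geq T_{h-1}$ has $\alpha_B\leq x_i$ and $T_B>\mu$, so its term is nonpositive. If $h=1$, this covers every position. If $h\geq2$, put $Q=\sum_{i:x_i<T_{h-1}}\pi_i(\alpha_h-x_i)$. The two partitions give
\[
\Gamma\leq\Big(1-\frac\mu{T_h}\Big)Q\qquad\text{and}\qquad\Gamma\leq\Big(1-\frac\mu{T_{h-1}}\Big)Q.
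\]
Since $T_{h-1}\leq\mu<T_h$, one of the right-hand sides is nonpositive, whatever the sign of $Q$. Hence $\Gamma\leq0$.

{\sl The case $p<1$.} Choose $\sigma>0$ with $f(\sigma)>0$. Then $f(s)\geq f(\sigma)(s/\sigma)^p$ for $s\leq\sigma$, so a small positive constant vector is a subsolution. Thus all $x_i$ and $s_i$ are positive. Because $f$ is nondecreasing,
\[
1-\sum_i\pi_i\frac{d_ix_i}{s_i}=\sum_{i,j}m_{ij}\frac{x_j-x_i}{s_i}=\frac12\sum_{i,j}m_{ij}(x_j-x_i)\Big(\frac1{s_i}-\frac1{s_j}\Big)\geq0.
\]
The maximum of $(\rho^p-1)/\rho$ over $\rho>0$ is $K$, attained at $\rho=(1-p)^{-1/p}$. Therefore
\[
f(\mu d_i)\leq x_i\max\big\{1,(\mu d_i/s_i)^p\big\}\leq x_i+K\mu\frac{d_ix_i}{s_i}.
\]
Averaging over $i$ completes the proof.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{behavior}:}
There is nothing to prove if $\E[\xs_{a/\lambda}]=0$. Otherwise apply Lemma \ref{norm} with $\mu=\E[\xs_{a/\lambda}]/\lambda$. By (\ref{soc}), its left-hand side equals $\E[\xs_{a/\lambda}]$.\eproof

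\subsection*{The Constructions}

The strength $a$ is now explicit again. The {\sl corridor} of width $k\geq1$ and length $L>2k$ is the simple network on $\{1,\ldots,L\}$ in which $i\sim j$ when $0<|i-j|\leq k$. All but $2k$ of its agents have degree $2k$.

The next lemma is a variant of Theorem 1 of Yedla, Jian, Nguyen and Pfister (2014). I give a proof because the coupling is different and $f$ need not be smooth.

\begin{lemma}\label{band} [Unraveling Along a Corridor]

Let $f\leq X$ be a response, $D>0$ and $a=D/(2k+1)$. Suppose that $x\in[0,X]^L$ satisfies $x_i\leq f\big(aX+a\sum_{j\sim i}x_j\big)$ on the corridor of width $k$, and let $z=\max_ix_i$. If $0\leq b\leq z$ and $b\leq f(Db)$, then
\[
\int_b^z\big(v-f(Dv)\big)dv\leq\frac{2X^2}{2k+1}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{band}:}
For each integer $i$, let $y_i$ be the largest of $b$ and the $x_j$ with $1\leq j\leq\min\{i,L\}$. Put $\sigma_i=a\sum_{|l|\leq k}y_{i+l}$. Then $y$ rises from $b$ to $z$, and $\sigma$ rises from $Db$ to $Dz$ in steps of at most $aX$.

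We have $y_i\leq f(aX+\sigma_i)$. If $y_i=b$, this follows from $b\leq f(Db)$. Otherwise $y_i=x_j$ for some $j\leq i$, and it follows from $x_{j+l}\leq y_{i+l}$ for every friend $j+l$ of $j$. Therefore
\[
\sum_iy_i(\sigma_i-\sigma_{i-1})\leq\int_{Db}^{Dz}f(s+2aX)\,ds\leq\int_{Db}^{Dz}f(s)\,ds+2aX^2.
\]

For a lower bound, let $\Delta_j=y_j-y_{j-1}\geq0$, and let $\nu(e)$ count the integers $l\in[-k,k]$ with $l\leq e$. Since $\nu(e)+\nu(-e)\geq2k+1$,
\[
\sum_i(y_i-b)(\sigma_i-\sigma_{i-1})=a\sum_{j,j'}\Delta_j\Delta_{j'}\,\nu(j'-j)\geq\frac D2(z-b)^2.
\]
Hence $\sum_iy_i(\sigma_i-\sigma_{i-1})\geq D(z^2-b^2)/2$. Combine the two bounds and divide by $D$.\eproof

\medskip
I use the following consequence twice. For finite $p$, let $\varphi(s)=\min\{1,s^p\}$. Suppose that $p\geq1$ and $0<D<K=K(p)$. Then $\int_0^s\varphi\leq s^2/(2K)$ for all $s$. Indeed, the integral is at most $s^2/(p+1)$ for $s\leq1$, and equals $s-K/2$ for $s\geq1$. So $\int_0^z(v-\varphi(Dv))dv\geq z^2(1-D/K)/2$. Apply Lemma \ref{band} to the response $\max\{a,\varphi\}\leq a+\varphi$, with $X=1$ and $b=0$, noting that $a<2/(2k+1)$. If a nonnegative $x$ satisfies $x_i\leq\max\{a,\varphi(a+a\sum_{j\sim i}x_j)\}$ on the corridor, then, whatever its length,
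\begin{equation}\label{collapse}
\big(\max_ix_i\big)^2\leq\frac{8}{(2k+1)(1-D/K)}.
\end{equation}

Two further observations will be used. Rescaling a response, or taking the maximum of two, preserves a common bound on the elasticity. And since $K(p)\to2$, the case $p=\infty$ of Propositions \ref{sharp1} and \ref{sharp2} follows from the finite cases.

\medskip
\noindent{\bf Proof of Proposition \ref{sharp1}:}
Let $1<p<\infty$ and $1<D<K(p)$. Put $a=D/(2k+1)$, $M=1/a$, and
\[
f(s)=\max\big\{a,\ \varphi(s),\ M\varphi\big(s/(2M^2)\big)\big\}.
\]
This response is continuous, has elasticity at most $p$, takes values in $[a,M]$, and equals $\max\{a,\varphi\}$ on $[0,2M]$.

Take a star with $n\geq2M^4$ leaves and a corridor of width $k$ and length $Rn$, for a positive integer $R$. Link one leaf to the first agent of the corridor. Consider any solution of (\ref{friend}). The argument of $f$ for the hub is at least $a^2n\geq2M^2$, so the hub plays $M$. Every other agent has at most $2k$ friends, so her argument is below $2M$. The leaves have arguments of at least $aM=1$, and so play 1.

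The corridor therefore satisfies the hypothesis of (\ref{collapse}). Its highest action $z$ is at least $a$, and so
\[
z\leq\max\{a,(a+Dz)^p\}\leq\max\{a,(3z)^p\}.
\]
For large $k$, (\ref{collapse}) and $p>1$ imply that $(3z)^p<z$. Then $z=a$, and the whole corridor plays $a$. So the solution is unique.

As $n\to\infty$,
\[
\frac{\tE[\xf]}{\E[\xf]}\ \longrightarrow\ \frac{M+1+2kRa}{2+2kR}\cdot\frac{1+R}{1+Ra}.
\]
As $k\to\infty$ this tends to $(1+R)/(DR)$. Take $R$ large and $D$ close to $K(p)$.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{iff}:}
Sufficiency is Proposition \ref{perception} with $p=1$. For necessity, suppose that $f(s)/s$ is not nonincreasing. Let $X=\sup f$, $F(s)=\int_0^sf$, and $\Psi_D(s)=F(s)-s^2/(2D)$.

The function $G(r)=F(\sqrt r)$ is continuous, nondecreasing and unbounded, and $G(r)/r\to0$ as $r\to\infty$. Its right derivative is $f(\sqrt r)/(2\sqrt r)$, so it is not concave. Take $r_0>0$ at which its least concave majorant exceeds it, and a supporting line of the majorant at $r_0$. The slope is positive because $G$ is unbounded; call it $1/(2D_0)$. The line touches $G$ on both sides of $r_0$, since otherwise a small tilt would keep it above $G$ and lower it at $r_0$. Thus $\Psi_{D_0}$ has global maximizers $s^-<\sqrt{r_0}<s^+$, and $\sqrt{r_0}$ is not a maximizer.

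Since $\Psi_{D_0}(s^+)>\Psi_{D_0}(\sqrt{r_0})$, there is $s'>s^-$ with $y'\equiv f(s')>s'/D_0$. Choose $D$ and then $y''$ so that
\[
s'/y'<D<D_0,\qquad s^-/D<y''<y'.
\]
The difference $\Psi_D-\Psi_{D_0}$ is strictly decreasing, so $\Psi_D(s)<\Psi_D(s^-)$ for all $s>s^-$. Let $Db$ be a global maximizer of $\Psi_D$. Then $b\leq s^-/D$. Also $b\leq f(Db)$, since otherwise $b>0$ and $\Psi_D$ would be strictly decreasing just to the left of $Db$. The function
\[
z\ \mapsto\ \int_b^z\big(v-f(Dv)\big)dv=\frac{\Psi_D(Db)-\Psi_D(Dz)}D
\]
is continuous and positive on $[y'',X]$. By Lemma \ref{band}, if $k$ is large and $a=D/(2k+1)$, all equilibrium actions on a corridor of width $k$ are below $y''$, whatever its length.

Let $e=\lceil s'/(ay')\rceil$. Since $s'/y'<D$, we have $e<2k$ for large $k$. Fix such a $k$. On a clique of degree $e$ the constant $y'$ is a subsolution, so the maximal equilibrium is a constant $y^*\geq y'$. Take a corridor of length $L$, a multiple of $e+1$, together with $L$ further agents in such cliques. If $\bar x\leq y''$ is the mean action on the corridor, then
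\[
\E[d]\big(\tE[\xf]-\E[\xf]\big)=\mathrm{Cov}(d,\xf)=\tfrac14(2k-e)(\bar x-y^*)+O(1/L).
\]
This is negative for large $L$.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{sharp2}:}
Proposition \ref{behavior} gives the lower bound on the infimum. For the upper bound, let $p$ be finite and $K=K(p)$. I first choose a base network, a strength $a$, a response $f_0\geq\varphi$ with elasticity at most $p$, and a number $\mu>0$. On the base network, let $x_0$ be the mean of $\xf$ under $f_0$, and let $z_0$ be the mean of $f_0(ad_i\mu)$.

If $p<1$, take a single linked pair, $a=1$, $\mu=(1-p)^{-1/p}$ and $f_0(s)=(\min\{s,\mu\})^p$. Then $x_0=1$ and $z_0=\mu^p=1+K\mu<\lambda\mu$.

If $p\geq1$, take a corridor, $f_0=\varphi$, $a=D/(2k+1)$ with $D<K$, and $\mu=1/(2ka)$. Let $L\to\infty$, then $k\to\infty$, and then $D\to K$. We get $z_0\to1$ and $\mu\to1/K$, while $x_0\to0$ by (\ref{collapse}).

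Put $\delta=\max\{0,\lambda\mu-z_0\}$. In both cases $(x_0+\delta)/(\lambda\mu)$ equals, or can be made arbitrarily close to, $\max\{0,1-K/\lambda\}$.

Now fix a rational $\varepsilon\in(0,1)$. Let $M=\sup f_0+\delta/\varepsilon$ and
\[
f(s)=\max\{f_0(s),M\varphi(s/S)\}.
\]
Choose $S$ so large that $f=f_0$ on $[0,aMd_{\max}]$, where $d_{\max}$ is the largest degree in the base network. Replacing $f_0$ by $f$ then leaves the friend game on the base network unchanged. Form a network from disjoint copies of the base network and one clique. Choose their numbers and size so that the clique holds a share $\varepsilon$ of the agents and its degree $e$ satisfies $ae\mu\geq S$. No action exceeds $M$, so
\[
\E[\xf]\leq(1-\varepsilon)x_0+\varepsilon M\leq x_0+\delta+\varepsilon\sup f_0.
\]
The vector $y_i=f(ad_i\mu)$ has mean at least $(1-\varepsilon)z_0+\varepsilon M\geq z_0+\delta\geq\lambda\mu$. It is therefore a subsolution of the society-wide game with strength $a/\lambda$, and so $\E[\xs_{a/\lambda}]\geq\lambda\mu$. Letting $\varepsilon\to0$ establishes the value of the infimum.

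Finally, suppose that $1\leq\lambda<K$, so that $p>1$. Use the corridor alone, with $f=\varphi$ and $\lambda<D<K$. The highest action $z$ in the friend game satisfies $z\leq(Dz)^p$. Together with (\ref{collapse}), this forces $z=0$ for large $k$. For large $k$ and then large $L$, we also have $(a/\lambda)\,2k\,(1-2k/L)\geq1$. So the vector in which the $L-2k$ agents of degree $2k$ play 1, and the others play 0, is a subsolution of the society-wide game with strength $a/\lambda$.\eproof

\end{document}
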